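# CONVERGENCE OF THE GLOBAL BARZILAI AND BORWEIN ITERATES FOR CONVEX FUNCTIONS WITH A SQUARE DINI GRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global Barzilai and Borwein algorithm of Raydan [*SIAM J. Optim.*, 7 (1997), pp. 26–33] is studied for problems whose minimizers need not be isolated and whose gradient need not be Lipschitz continuous. It is proved, for every memory $M$ of the nonmonotone line search, that the whole sequence of iterates converges if the objective function is convex near one limit point and its gradient has there a modulus of continuity $\omega$ with $\int_0^1\omega(t)^2\,dt/t<\infty$. This covers all Hölder exponents and some logarithmic moduli. If these hypotheses hold on the whole space and a minimizer exists, no boundedness assumption is needed. The integral condition is also necessary when the dimension is at least 3, $M\ge3$, and the sufficient decrease parameter is less than $1/2$. In that case, for every concave modulus that violates the condition, a convex function with bounded level sets is constructed, together with admissible backtracking factors, for which the limit points of the iterates fill a segment.

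**Key words.** unconstrained optimization, Barzilai and Borwein method, nonmonotone line search, convex function, square Dini condition, quasi-Fejér sequence

**AMS subject classifications.** 65K05, 90C25, 90C30

## 1. Introduction.

We study the convergence of the iterates of the Barzilai and Borwein method [2] for the problem

$$\min_{x\in R^n} f(x). \tag{1}$$

Writing $g=\nabla f$, $g_k=g(x_k)$, and $f_k=f(x_k)$, the iteration is

$$x_{k+1}=x_k-\lambda_kg_k, \tag{2}$$

and the preferred steplength is the reciprocal of

$$\alpha_k=\frac{s_{k-1}^ty_{k-1}}{s_{k-1}^ts_{k-1}},\qquad s_{k-1}=x_k-x_{k-1},\quad y_{k-1}=g_k-g_{k-1}. \tag{3}$$

In the global Barzilai and Borwein (GBB) algorithm of Raydan [14], this steplength is safeguarded and then reduced until it passes the test of Grippo, Lampariello, and Lucidi [8]. The test compares $f_{k+1}$ with the largest of the last $M+1$ function values.

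For a continuously differentiable $f$ with a bounded initial level set, [14, Theorem 2.1] states that $g_k\to0$, that no limit point is a local maximizer, and that $\{x_k\}$ converges if the level set contains finitely many stationary points. For a convex function, this last hypothesis means that the minimizer is unique. Extensions to constrained and composite problems were given by Birgin, Martínez, and Raydan [3], Wang, Liu, and Yang [15], and Kanzow and Mehlitz [10].

More is known when the gradient is Lipschitz continuous. Dai [7] proved R-linear convergence for uniformly convex functions. Azmi and Bernreuther [1] showed that for convex problems the iterates form a quasi-Fejér sequence, which gives their convergence in $R^n$. This is the earlier result closest to ours. Qian, Tao, Pan, and Qi [13], Liu, Mordukhovich, and Shen [12], and Jia and Wang [9] proved convergence under the Kurdyka–Łojasiewicz property, which a convex function may lack [4]. They also require either a locally Lipschitz gradient or relative error and gap conditions on the iterates.

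For the monotone Armijo search, no such smoothness is needed. Burachik, Graña Drummond, Iusem, and Svaiter [6] and Kiwiel and Murty [11] proved convergence for every continuously differentiable convex function that has a minimizer. Their argument rests on $\sum\|s_k\|^2<\infty$, which follows by adding the Armijo inequalities. The nonmonotone inequalities cannot be added in this way, because they control only one step in each group of $M+1$. The other steps are usually estimated with a Lipschitz constant.

Our aim is to determine how much smoothness the nonmonotone method needs in the convex case. We prove that the iterates converge whenever the modulus of continuity $\omega$ of the gradient satisfies the *square Dini condition*

$$\int_0^1\frac{\omega(t)^2}{t}\,dt<\infty . \tag{4}$$

Convexity and (4) are needed only near one limit point. For $n\ge3$, $M\ge3$, and a sufficient decrease parameter below $1/2$, we also prove the converse: every concave modulus that violates (4) admits a convex function on which some run of the algorithm does not converge. In particular, the result of [6], [11] does not extend to the GBB algorithm.

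Section 2 recalls the algorithm and proves the convergence theorem. Section 3 constructs the nonconvergent examples. Section 4 discusses the cases that remain open.

## 2. Convergence of the iterates.

All norms are Euclidean, and $B(z,R)$ denotes a closed ball. We put

$$\Omega_0=\{x: f(x)\le f(x_0)\},\qquad F_k=\max_{0\le j\le\min(k,M)}f_{k-j}.$$

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ whose only zero is $0$. We say that $f$ is *$\omega$-smooth* on a convex set $D$ if it is differentiable there and, for some constant $L$,

$$\|g(x)-g(y)\|\le L\,\omega(\|x-y\|)\qquad\text{for all }x,y\in D. \tag{5}$$

A steplength $\lambda>0$ *passes the test* at iteration $k$ if

$$f(x_k-\lambda g_k)\le F_k-\gamma\lambda\|g_k\|^2. \tag{6}$$

**GBB ALGORITHM [14].** The data are $x_0$, $\alpha_0$, an integer $M\ge0$, $\gamma\in(0,1)$, $\delta>0$, $0<\sigma_1<\sigma_2<1$, and $\epsilon\in(0,1)$. Iteration $k=0,1,\dots$ is as follows.

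Step 1: Terminate if $g_k=0$.

Step 2: Replace $\alpha_k$ by $\delta$ unless $\epsilon<\alpha_k<1/\epsilon$.

Step 3: Take $\lambda=1/\alpha_k$ as the first trial steplength.

Step 4: If $\lambda$ satisfies (6), put $\lambda_k=\lambda$, define $x_{k+1}$ by (2), and skip Step 5.

Step 5: Multiply $\lambda$ by any $\sigma\in[\sigma_1,\sigma_2]$ and return to Step 4.

Step 6: Compute $\alpha_{k+1}$ from (3).

*Remarks.* (1) The first trial steplength lies in $[\mu,\Lambda]$, where $\mu=\min(\epsilon,1/\delta)$ and $\Lambda=\max(1/\epsilon,1/\delta)$. Hence $\lambda_k\le\Lambda$. The lower bound $\lambda_k\ge\mu$ stated in [14] can be lost in Step 5, and we do not use it.

(2) By (6), $\{F_k\}$ is nonincreasing and $f_j\le F_k$ for all $j\ge k$. In particular, every iterate belongs to $\Omega_0$.

Our main result is the following.

**THEOREM 2.1.** *Assume that $\Omega_0$ is closed and that $f:R^n\to R$ is continuously differentiable in a neighborhood of $\Omega_0$. Let $\omega$ be a modulus that satisfies (4), and let $\{x_k\}$ be an infinite sequence generated by the GBB algorithm.*

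(i) *If $f$ is convex and $\omega$-smooth on some ball centered at a limit point $\bar x$ of $\{x_k\}$, then $x_k\to\bar x$, and $\bar x$ is a local minimizer of $f$.*

(ii) *If $f$ is convex and $\omega$-smooth on $R^n$ and has a minimizer, then $\{x_k\}$ converges to a minimizer, whether or not $\Omega_0$ is bounded.*

The proof uses three lemmas, in which the hypotheses of the first two sentences of the theorem are in force. The first lemma is the classical backward induction of [8], which we include for completeness.

**LEMMA 2.2.** *If $\bar x$ is a limit point of $\{x_k\}$, then $g(\bar x)=0$ and $F_k\to f(\bar x)$.*

*Proof.* Since $F_k\ge f_k$, the sequence $\{F_k\}$ has a finite limit $F_*$. The steplengths are bounded, and $g$ is continuous on the closed set $\Omega_0$. We can therefore choose a subsequence of indices $k$ along which $x_{k+i}\to z_i$ for $0\le i\le M+1$, with $z_0=\bar x$. We may also assume that $F_{k+M+1}=f_{k+l}$ along this subsequence, for a fixed $l\in\{1,\dots,M+1\}$. Then $f(z_l)=F_*$, and (6) gives

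$$f(z_{i+1})\le F_*-\frac{\gamma}{\Lambda}\|z_{i+1}-z_i\|^2,\qquad 0\le i\le M.$$

Taking $i=l-1,\dots,0$ in turn, we obtain $z_l=\dots=z_1=z_0$. In particular, $f(\bar x)=F_*$.

Suppose that $g(\bar x)\ne0$. By the mean value theorem there is $\tau>0$ such that every $\lambda\le\tau$ passes the test when $x_k$ is close to $\bar x$. For those $k$ we have $\lambda_k\ge\min(\mu,\sigma_1\tau)$, which contradicts $z_1=z_0$. □

The second lemma is the main estimate. It bounds the amount by which an iterate can lie below the reference value $F_k$ when that value is nearly stalled. It takes the place of the inequality $\|s_k\|^2\le C(F_k-F_{k+M+1})$ available for locally Lipschitz gradients [9, Proposition 5.1]. In the rest of this section, $C$ denotes constants that depend only on $M$, $\gamma$, and $\Lambda$.

**LEMMA 2.3.** *Suppose that $f$ is convex on a convex set containing $x_k,\dots,x_{k+M+1}$, and that $\|g\|\le\Gamma$ at these points. Let $\Delta=F_k-F_{k+M+1}$. Then*

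$$F_k-\min(f_k,f_{k+1})\le C\max\bigl(\Delta,\ \Gamma\sqrt\Delta\,\bigr). \tag{7}$$

*Proof.* Choose $l\in\{k+1,\dots,k+M+1\}$ with $f_l=F_{k+M+1}$. For $k\le j\le l$ define

$$a_j=F_k-f_j\ge0,\qquad b_j=\max_{j\le m\le l}a_m,\qquad h_j=\min_{j\le m\le l}\|g_m\|.$$

Then $b_l=\Delta$, and it suffices to bound $b_k$. By (6),

$$\gamma\|s_j\|\,\|g_j\|\le a_{j+1}\le b_{j+1},\qquad k\le j<l. \tag{8}$$

Call an index $j<l$ *steep* if $b_j>2b_{j+1}$. Let $j$ be steep, so that $a_j=b_j$. For every $m$ with $j<m\le l$, convexity gives

$$\|g_m\|\,\|x_m-x_j\|\ge f_m-f_j=a_j-a_m\ge b_j/2. \tag{9}$$

If $j<m<l$, then (8) and (9) yield

$$\gamma\|s_m\|\,\|g_m\|\le b_j/2\le\|g_m\|\,\|x_m-x_j\|,$$

and hence $\|x_{m+1}-x_j\|\le(1+1/\gamma)\|x_m-x_j\|$. It follows that $\|x_m-x_j\|\le\rho\|s_j\|$ for $j<m\le l$, where $\rho=(1+1/\gamma)^M$. Inserting this in (9) and minimizing over $m$, we get

$$b_j\le2\rho\,\|s_j\|\,h_{j+1}\qquad\text{for steep }j. \tag{10}$$

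Let $\kappa=2\rho/\gamma$. Multiplying (10) by $\|g_j\|$ and using (8), we find

$$b_j\|g_j\|\le\kappa\,b_{j+1}h_{j+1}\qquad\text{for steep }j. \tag{11}$$

Consequently $b_jh_j\le\kappa\,b_{j+1}h_{j+1}$ for *every* $j<l$. For steep indices this follows from (11) and $h_j\le\|g_j\|$. For the others it follows from $b_j\le2b_{j+1}$, $h_j\le h_{j+1}$, and $\kappa\ge2$. Thus $b_jh_j\le\kappa^{l-j}\Delta\Gamma$ for $k\le j\le l$.

For steep $j$, (11) now gives $b_j\|g_j\|\le\kappa^{M+1}\Delta\Gamma$, while (10) gives $b_j\le\kappa\Lambda\|g_j\|\Gamma$. Therefore

$$b_j^2\le\kappa^{M+2}\Lambda\,\Gamma^2\Delta .$$

If there is a steep index and $j$ is the first one, then $b_k\le2^Mb_j$. If there is none, then $b_k\le2^{M+1}\Delta$. In both cases (7) holds. □

Replacing $\omega$ by $L\omega$, we may assume that $L=1$ in (5). Define

$$\Gamma(E)=\omega(\sqrt E)+\sqrt E,\qquad W(E)=\int_0^E\Bigl(1+\frac{\Gamma(2s)^2}{s}\Bigr)ds.$$

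The substitution $t=\sqrt{2s}$ shows that

$$W(E)\le5E+4\int_0^{\sqrt{2E}}\frac{\omega(t)^2}{t}\,dt.$$

Hence, by (4), $W$ is finite and $W(E)\to0$ as $E\to0$.

The third lemma is a quasi-Fejér inequality in the spirit of [6]. We do not prove that $\sum\|s_k\|^2$ is finite. We estimate only those steps that can increase the distance to a minimizer.

**LEMMA 2.4.** *Let $g(z)=0$ and $0<R\le\infty$. Suppose that $f$ is convex and satisfies (5) with $L=1$ on $B(z,2R)$. Put $E_k=F_k-f(z)$.*

(a) *If $x\in B(z,R)$, $0<E\le R^2$, and $f(x)-f(z)\le E$, then $\|g(x)\|\le\Gamma(E)$.*

(b) *If $k_0\le k_1$, $E_{k_0}\le R^2$, and $x_j\in B(z,R)$ for $k_0\le j\le k_1+M+1$, then*

$$\|x_{k_1+1}-z\|^2\le\|x_{k_0}-z\|^2+C\,W(E_{k_0}). \tag{12}$$

*Proof.* The point $z$ minimizes $f$ on $B(z,2R)$. To prove (a), assume that $g(x)\neq0$ and let $y=x-\sqrt E\,g(x)/\|g(x)\|$. Then $y\in B(z,2R)$, and

$$f(z)\le f(y)\le f(x)-\sqrt E\,\|g(x)\|+\sqrt E\,\omega(\sqrt E).$$

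This gives (a).

To prove (b), let $k_0\le k\le k_1$ and put

$$e_k=f_k-f(z),\qquad d_k=\lambda_k\|g_k\|^2,\qquad \Delta_k=E_k-E_{k+M+1}.$$

Since $g_k\ne0$, we have $E_k\ge e_k>0$. By convexity, $g_k^t(x_k-z)\ge e_k$, and so

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2+\Lambda\max(d_k-2e_k,0). \tag{13}$$

We claim that

$$\max(d_k-2e_k,0)\le C\,[W(E_k)-W(E_{k+M+1})]. \tag{14}$$

Only the case $d_k>2e_k$ requires proof. By (6), $d_k\le(F_k-f_{k+1})/\gamma\le E_k/\gamma$. It therefore suffices to bound $E_k$ by the right-hand side of (14). This is immediate if $\Delta_k\ge E_k/2$, because $W'\ge1$.

Assume then that $\Delta_k<E_k/2$. If $e_k\le E_k/2$, then $F_k-f_k\ge E_k/2$. Otherwise $d_k>E_k$, and (6) gives $F_k-f_{k+1}\ge\gamma E_k$. In either case the left-hand side of (7) is at least $\gamma E_k/2$. By (a), Lemma 2.3 applies with $\Gamma=\Gamma(E_k)$. Hence $E_k\le C\Delta_k$ or $E_k^2\le C\,\Gamma(E_k)^2\Delta_k$, and in both cases

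$$E_k\le C\Bigl(1+\frac{\Gamma(E_k)^2}{E_k}\Bigr)\Delta_k .$$

For $s\in[E_{k+M+1},E_k]$ we have $s\le E_k\le2s$, so that $\Gamma(E_k)^2/E_k\le\Gamma(2s)^2/s$. This proves (14).

The differences in (14) telescope, and their sum over $k_0\le k\le k_1$ is at most $(M+1)W(E_{k_0})$. Adding the inequalities (13), we obtain (12). □

*Proof of Theorem 2.1.* For (i), let $B(\bar x,2R)$, with $R<\infty$, be a ball on which $f$ is convex and $\omega$-smooth. By Lemma 2.2, $\bar x$ is stationary, hence a local minimizer, and $E_k=F_k-f(\bar x)\to0$. Let $0<r\le R/2$. Since $\bar x$ is a limit point, there is $k_0$ such that

$$\|x_{k_0}-\bar x\|^2+C\,W(E_{k_0})\le r^2,\qquad E_{k_0}\le R^2,\qquad (M+1)\Lambda\Gamma(E_{k_0})\le R/2,$$

where $C$ is the constant in (12).

Suppose that $x_{k_0},\dots,x_{k_1}\in B(\bar x,r)$, as is true for $k_1=k_0$. By Lemma 2.4(a), each step with index at least $k_0$ that starts in $B(\bar x,R)$ has length at most $\Lambda\Gamma(E_{k_0})$. Hence the next $M+1$ iterates lie in $B(\bar x,R)$, and (12) gives $x_{k_1+1}\in B(\bar x,r)$. By induction, $x_k\in B(\bar x,r)$ for all $k\ge k_0$. Since $r$ can be arbitrarily small, (i) follows.

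For (ii), apply Lemma 2.4(b) with a minimizer $z$, $R=\infty$, and $k_0=0$. It shows that $\{x_k\}$ is bounded. The sequence therefore has a limit point, and (i) applies. □

Condition (4) holds for $\omega(t)=t^\nu$ with any $\nu\in(0,1]$. For example, part (ii) applies to $f(x)=\|Ax-b\|_p^p$ with $1<p\le2$ and a matrix $A$ of any rank. For $p<2$ and a nonzero $A$ with dependent columns, this function has unbounded level sets, a continuum of minimizers, and a gradient that is not Lipschitz continuous. If $\omega(t)=|\ln t|^{-a}$ near $0$, then (4) holds exactly when $a>1/2$.

## 3. Nonconvergent examples.

We now show that (4) cannot be weakened. The minimizers in our example form a segment, and the iterates approach it in cycles of four steps. The last step of each cycle climbs a steep wall, so that the reference value hardly decreases. This leaves room for many long steps, which move the iterates along the segment. The direction of that motion is reversed infinitely often as the segment is approached. Oscillating level sets were used by Bolte and Pauwels [5] to show that steepest descent with exact line searches may fail to converge on a smooth convex function. In our example the steplengths are bounded, and the failure is caused by the memory.

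**THEOREM 3.1.** *Let $n\ge3$, $M\ge3$, and $0<\gamma<1/2$, and let $\alpha_0,\delta,\epsilon,\sigma_1,\sigma_2$ be any admissible parameters. Let $\omega$ be a modulus that violates (4). Then there exist a convex function, $\omega$-smooth on $R^n$ and with bounded level sets, a starting point, and a choice of the factors $\sigma\in[\sigma_1,\sigma_2]$ in Step 5, such that the limit points of the GBB sequence form a nondegenerate segment.*

*Proof.* It suffices to treat $n=3$. For larger $n$ we add a term $\sqrt{1+\zeta^2}-1$ for each further variable $\zeta$, and start that variable at $0$. We write $x=(u,v,w)$ and $t_\pm=\max(\pm t,0)$.

*Part 1: The function.* Define

$$\chi(t)=\sqrt{t\,\omega(t)},\qquad\Phi(t)=\int_0^t\omega(s)\,ds,\qquad\Psi(t)=\int_0^t\chi(s)\,ds.$$

The function $\chi$ is a modulus, being the geometric mean of two moduli. By concavity, moduli are subadditive, and on bounded intervals both $t$ and $\chi(t)$ are at most a constant times $\omega(t)$. Concavity also gives, for $0\le\tau\le1$,

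$$\tfrac12t\,\omega(t)\le\Phi(t)\le t\,\omega(t),\qquad\omega(\tau t)\ge\tau\omega(t),\qquad\Phi(\tau t)\le\tau\Phi(t). \tag{15}$$

The same inequalities hold for $\chi$ and $\Psi$. Since $\omega(t)/t$ is nonincreasing and (4) fails,

$$\omega(t)/t\to\infty\quad\text{and}\quad\Psi(t)/t^2\to\infty\qquad\text{as }t\to0. \tag{16}$$

Choose intervals $[P_m,Q_m]\subset(0,1)$, $m\ge1$, such that

$$\int_{P_m}^{Q_m}\frac{\omega(t)^2}{t}\,dt\ge m,\qquad\sqrt{Q_{m+1}}\le e^{-10}P_m. \tag{17}$$

The intervals $[\ln P_m,\ln\sqrt{Q_m}]$ are separated by gaps of length at least 10. Hence there is a $C^2$ function $\vartheta:R\to[-1,1]$ that equals $(-1)^m$ on the $m$th of them and satisfies $|\vartheta'|,|\vartheta''|\le1/2$. Put $\theta(r)=\vartheta(\ln r)$, so that $|r\theta'|\le1$ and $|r^2\theta''|\le1$.

Let $\eta=1/200$ and $\xi=w-\theta(r)$, and define

$$A(r,w)=\tfrac12r^2(1+\eta\xi^2)\quad(r>0),\qquad A(0,w)=0.$$

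For $r>0$,

$$A_r=r(1+\eta\xi^2-\eta\xi r\theta'),\qquad A_w=\eta r^2\xi,\qquad A_{ww}=\eta r^2,$$

$$A_{rw}=\eta r(2\xi-r\theta'),\qquad A_{rr}=1+\eta\bigl(\xi^2-4\xi r\theta'+(r\theta')^2-\xi r^2\theta''\bigr).$$

If $|w|\le3$, then $|\xi|\le4$, and so

$$A\le r^2,\qquad 0.9\,r\le A_r\le1.1\,r,\qquad0.9\le A_{rr}\le2,\qquad|A_{rw}|\le9\eta r. \tag{18}$$

Since $0.9\eta>81\eta^2$, the Hessian of $A$ is positive definite there. Moreover, $\nabla A\to0$ as $r\to0$. Thus $A(u_-,w)$ is convex and has a Lipschitz gradient on $B(0,3)$. It follows that

$$h(u,v,w)=\Psi(u_+)+A(u_-,w)+\Phi(v_+)+\tfrac18v_-^2+(|w|-1)_+^2$$

is convex and $\omega$-smooth on $B(0,3)$. It is nonnegative and vanishes exactly on the segment $S=\{(0,0,w):|w|\le1\}$.

To extend $h$, let $q(x)=L_0(\sqrt{1+\|x\|^2}-\sqrt7)$. Take $L_0$ so large that $q\le h-1$ for $\|x\|\le2$ and $q\ge h+1$ for $5/2\le\|x\|\le3$. Let $H(s)=|s|$ for $|s|\ge1$ and $H(s)=(1+s^2)/2$ otherwise. Define

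$$f=\tfrac12\bigl(h+q+H(h-q)\bigr)\ \text{ on }B(0,3),\qquad f=q\ \text{ elsewhere}.$$

The map $(a,b)\mapsto\frac12(a+b+H(a-b))$ is convex and nondecreasing in each variable, and its gradient is Lipschitz continuous. It is at least $\max(a,b)$, with equality when $|a-b|\ge1$. Hence $f$ is convex, has bounded level sets, equals $h$ on $B(0,2)$, and is positive outside $S$. It is $\omega$-smooth on $B(0,3)$, and $\nabla q$ is bounded and Lipschitz continuous, so $f$ is $\omega$-smooth on $R^3$. All points at which we compute $f$ below are close to $S$, where $f=h$.

*Part 2: A cycle of four steps.* We first construct a sequence of the form (2) such that, for all $i$,

$$\lambda_i\text{ passes the test},\qquad\lambda_i/\sigma_1\text{ fails it},\qquad\lambda_i\le C,\qquad\alpha_{i+1}\ge c, \tag{19}$$

with $\alpha_{i+1}$ given by (3). From now on, $C$ and $c$ denote positive constants independent of the iteration.

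The function

$$\varphi_i(\lambda)=f(x_i-\lambda g_i)+\gamma\lambda\|g_i\|^2-F_i$$

is convex. If $g_i\neq0$, it is negative for small $\lambda>0$ and tends to infinity. The steplengths that pass the test therefore form an interval $(0,\bar\lambda_i]$, and $\varphi_i(\bar\lambda_i)=0$. We call $\bar\lambda_i$ the *maximal* steplength. If $\lambda_i=\bar\lambda_i$, then convexity gives

$$g_{i+1}^ts_i\ge f_{i+1}-f_i\ge-\gamma\lambda_i\|g_i\|^2,$$

so that $\alpha_{i+1}\ge(1-\gamma)/\lambda_i$. Thus a maximal steplength satisfies (19) as soon as $\lambda_i\le C$.

Consider a cycle that starts at the index $k=4j$, and put

$$E=F_k,\qquad Z=\Phi^{-1}(E),\qquad G=\omega(Z).$$

By (15) and (16), as $E\to0$,

$$E\le ZG\le2E,\qquad Z=o(\sqrt E),\qquad\sqrt E=o(G),\qquad E=o(Z). \tag{20}$$

Fix the constants

$$\beta=\frac{1-2\gamma}{4\gamma},\qquad K=\frac8{\gamma^2},\qquad K'=2K\Bigl(4+\frac{16}\beta\Bigr).$$

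Our induction hypothesis is

$$KZ\le u_k\le K'Z,\qquad v_k>0,\qquad|w_k|\le1,\qquad f_k\ge E-Z\sqrt E. \tag{21}$$

The estimates below refer to $E\to0$ and are uniform over all states that satisfy (21).

Since $M\ge3$, the values $F_k,\dots,F_{k+3}$ lie in $[f_k,E]$, so each of them is $(1+o(1))E$. Also $\chi(u_k)=O(\sqrt E)$ and $\Psi(u_k)=O(Z\sqrt E)=o(E)$. Hence $(1-o(1))E\le\Phi(v_k)\le E$, and (15) gives $v_k=(1+o(1))Z$ and $\omega(v_k)=(1+o(1))G$.

*First step.* Here $g_k=(\chi(u_k),\omega(v_k),0)$, so $\|g_k\|=(1+o(1))G$. For fixed $\tau\in(2\gamma,2)$, the trial steplength $\lambda=\tau E/(\gamma G^2)$ produces

$$u=u_k+o(Z),\qquad v=Z-\frac{\tau E}{\gamma G}+o(Z)<0.$$

At this point $f=o(E)$, and hence $\varphi_k(\lambda)=(\tau-1+o(1))E$. We take the maximal steplength, which is therefore $\lambda_k=(1+o(1))E/(\gamma G^2)=o(1)$. By (20),

$$u_{k+1}=(1+o(1))u_k,\qquad\beta Z\le-v_{k+1}\le Z/\gamma,\qquad w_{k+1}=w_k.$$

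*Second step.* Now $g_{k+1}=(p,\,v_{k+1}/4,\,0)$ with $p=\chi(u_{k+1})=O(\sqrt E)$. Since $u_{k+1}\ge KZ/2\ge Z$, we have $p^2\ge KZG/2\ge4E/\gamma^2$. In particular, $\|g_{k+1}\|=(1+o(1))p$.

We again take the maximal steplength. Since $f\ge0$, the test gives $\gamma\lambda_{k+1}p^2\le E$. Thus $\lambda_{k+1}\le\gamma/4$ and $\lambda_{k+1}p\le\sqrt E/2$. The coordinate $v_{k+2}=(1-\lambda_{k+1}/4)v_{k+1}$ is still negative, and (18) gives $f_{k+2}\le E/4+o(E)$. Since the test holds with equality, $\gamma\lambda_{k+1}p^2\ge E/2$, and so $\lambda_{k+1}p\ge c\sqrt E$. As $u_{k+1}=o(\sqrt E)$, we obtain

$$u_{k+2}=-r,\qquad c\sqrt E\le r\le\tfrac12\sqrt E,\qquad w_{k+2}=w_k. \tag{22}$$

*Third step.* Here $g_{k+2}=(-A_r,\,v_{k+2}/4,\,A_w)$, with the derivatives evaluated at $(r,w_k)$, and $\|g_{k+2}\|=(1+o(1))A_r$. We take

$$\lambda_{k+2}=(r-KZ)/A_r,$$

which lies in $[0.9,1.2]$ by (18), (20), and (22). Then $u_{k+3}=-KZ$ and $v_{k+3}=-b$, where $\beta Z/2\le b\le Z/\gamma$. Moreover,

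$$w_{k+3}-\theta(r)=(1-\eta\lambda_{k+2}r^2)\,(w_k-\theta(r)), \tag{23}$$

so that $|w_{k+3}|\le1$.

We verify (19) for this step. We have $f_{k+3}=O(Z^2)=o(E)$ and

$$\lambda_{k+2}\|g_{k+2}\|^2\le(1+o(1))\,rA_r\le0.3\,E,$$

so the test is passed. The steplength $\lambda_{k+2}/\sigma_1$ produces $u=-r+(r-KZ)/\sigma_1\ge c\sqrt E$. There $f\ge\Psi(c\sqrt E)>E$ by (16), so the test fails. Finally, $\|g_{k+3}\|=O(Z)=o(\|g_{k+2}\|)$, which gives $\alpha_{k+3}=(1+o(1))/\lambda_{k+2}\ge c$.

*Fourth step.* For $\tau\in(0,2)$, consider the trial steplength $\lambda=4(1+\tau Z/b)$, which lies in $[4,\,4+16/\beta]$. It produces $v=\tau Z$ and a value of $w$ between $w_{k+3}$ and $\theta(KZ)$. By (18), it also produces

$$2.6\,KZ\le u\le0.55\,K'Z. \tag{24}$$

Since $\|g_{k+3}\|=O(Z)$, we get $\varphi_{k+3}(\lambda)=\Phi(\tau Z)-E+o(E)$. By (15), $\Phi(\tau Z)\le\tau E$ for $\tau<1$ and $\Phi(\tau Z)\ge\tau E$ for $\tau>1$. The maximal steplength therefore corresponds to $\tau=1+o(1)$, and we take it. Then $v_{k+4}>0$, $|w_{k+4}|\le1$, $u_{k+4}$ satisfies (24), and

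$$F_{k+3}\ge F_{k+4}\ge f_{k+4}\ge F_{k+3}-CZ^2. \tag{25}$$

In particular, $F_{k+4}=(1+o(1))E$, and (15) gives $\Phi^{-1}(F_{k+4})=(1+o(1))Z$. Since $Z^2=o(Z\sqrt E)$, (24) and (25) show that (21) holds at the index $k+4$.

There is thus $E_*>0$ such that the cycle can be carried out, and reproduces (21), whenever $E\le E_*$. Take $x_0=(2Kv_0,v_0,0)$ with $v_0>0$ small. Since $\Psi(2Kv_0)=o(\Phi(v_0))$, we have $Z=(1+o(1))v_0$, and (21) holds for $k=0$. As $\{F_k\}$ is nonincreasing, the construction continues indefinitely.

We now write $E_j$, $Z_j$, and $r_j$ for the quantities of cycle $j$. We have $E_j-f_{4j}\le CZ_j^2$. This is trivial for $j=0$, and otherwise it follows from (25) for the preceding cycle. Combining it with (25) and $F_{4j+3}\ge f_{4j}$, and decreasing $E_*$ if necessary, we obtain

$$0\le E_j-E_{j+1}\le CZ_j^2,\qquad Z_j/2\le Z_{j+1}\le Z_j. \tag{26}$$

*Part 3: The sequence is a GBB sequence.* Replace $f$ by $Nf$ and $\lambda_i$ by $\lambda_i/N$, where $N$ is a large constant. The points $x_i$ and the outcomes of the tests are unchanged, and each quotient (3) is multiplied by $N$. Hence, by (19), for large $N$ Step 2 resets $\alpha_i$ to $\delta$ for all $i\ge1$. At every iteration, including $i=0$, the first trial steplength is at least $\mu$.

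The products of $m$ factors from $[\sigma_1,\sigma_2]$ fill the interval $[\sigma_1^m,\sigma_2^m]$. Consecutive intervals of this kind overlap for large $m$, so their union contains an interval $(0,\tau_0]$. Choose $N$ so large that $\lambda_i/(N\sigma_1)\le\tau_0\mu$ for all $i$. Step 5 can then reduce the first trial steplength exactly to $\lambda_i/(N\sigma_1)$. By (19), this value fails the test, and so do all the larger values tried before it. One more reduction, by the factor $\sigma_1$, gives $\lambda_i/N$, which is accepted.

Thus $\{x_i\}$ is generated by the GBB algorithm applied to $Nf$. It is bounded, so Lemma 2.2 shows that its limit points lie in $S$ and that $E_j\to0$ and $Z_j\to0$.

*Part 4: The sequence does not converge.* By (20) and (26),

$$\int_{Z_{j+1}}^{Z_j}\frac{\omega(t)^2}{t}\,dt\le\frac{\omega(Z_j)}{Z_{j+1}}\,(E_j-E_{j+1})\le CZ_j\,\omega(Z_j)\le CE_j .$$

Let $J_m=\{j:P_m\le Z_j\le Q_m\}$, a finite block of consecutive indices. For large $m$, the interval $[P_m,Q_m]$ is covered by the intervals $[Z_{j+1},Z_j]$ with $j\in J_m$, together with the one for the last $j$ such that $Z_j>Q_m$. Hence (17) gives

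$$\sum_{j\in J_m}E_j\ge\frac mC-E_0\longrightarrow\infty\qquad\text{as }m\to\infty.$$

For large $j$, (20) and (22) show that $r_j$ and $KZ_j$ belong to $[Z_j,\sqrt{Z_j}]$. Therefore $\theta(r_j)=\theta(KZ_j)=(-1)^m$ when $j\in J_m$ and $m$ is large. In such a cycle, the first two steps leave $w$ unchanged. The third multiplies $|w-(-1)^m|$ by at most $1-cE_j$, by (22) and (23), and the fourth does not increase it. At the end of the block $J_m$ we thus have

$$|w-(-1)^m|\le2\exp\Bigl(-c\sum_{j\in J_m}E_j\Bigr)\longrightarrow0 .$$

Both endpoints of $S$ are therefore limit points. Since $(u_i,v_i)\to0$ and $w_{i+1}-w_i\to0$, so is every other point of $S$. □

Theorems 2.1(ii) and 3.1 together give a characterization.

**COROLLARY 3.2.** *Fix $n\ge3$ and parameters of the GBB algorithm with $M\ge3$ and $\gamma<1/2$. A modulus $\omega$ satisfies (4) if and only if, for every convex function that is $\omega$-smooth on $R^n$ and has a minimizer, every infinite sequence that the GBB algorithm can generate is convergent.*

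## 4. Concluding remarks.

For convex functions, the finiteness hypothesis in [14, Theorem 2.1(iii)] can be dropped under a smoothness condition that is weaker than Hölder continuity of the gradient with any exponent. For $n\ge3$ and the values $M=10$ and $\gamma=10^{-4}$ used in [14], Corollary 3.2 shows that no weaker condition on the modulus of continuity covers all runs of the algorithm.

The proof of Theorem 2.1 does not use formula (3). It applies to any rule that selects the first trial steplength in a fixed interval $[\mu,\Lambda]$, and the constant in (12) does not depend on the dimension.

Our results do not show that (4) is necessary for $M=1$ or $M=2$, for $n=2$, or for $\gamma\ge1/2$. For $M=0$ it is not necessary, by the argument of [6], [11]. In addition, the examples of section 3 use the freedom that Step 5 leaves in the choice of $\sigma$, and in them the safeguard of Step 2 is active at every iteration after the first. We do not know whether a particular backtracking rule, such as the quadratic interpolation used in the experiments of [14], gives convergence for a larger class of convex functions.
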